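# The optimal cost of multilevel sampling with applications to Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Stein variational gradient descent approximates an intractable target by passing particles through a hierarchy of increasingly accurate and expensive distributions. Every particle eventually reaches the finest level. We ask whether this expense is necessary. For Bayesian inverse problems with forward-model errors bounded in $L^p$, $2\le p\le\infty$, we determine the smallest possible expected cost per particle up to a constant factor, for all cost rates and ensemble sizes. For $p=2$ and accuracy in the Hellinger distance, the cost of a finest-level evaluation per particle cannot be avoided, even by interacting particles with access to derivatives. In total variation, or whenever $p>2$, the optimal cost is polynomially smaller. We also give a correction step that compares two inexpensive particles and keeps one of them. In total variation, it allows the multilevel Stein method to stop at about half of the levels.

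## 1 Introduction

In Bayesian inverse problems, the posterior $\pi$ is usually accessible only through approximations $\pi^{(1)},\pi^{(2)},\dots$ that come from discretizing a forward model [16]. Suppose that level $\ell$ has an error of order $s^{-\alpha\ell}$ and costs $s^{\gamma\ell}$ per evaluation, and set $\rho=\gamma/\alpha$. The level $L$ with error $\epsilon$ then has cost of order $\epsilon^{-\rho}$.

Alsup, Venturi, and Peherstorfer [1] introduced multilevel Stein variational gradient descent (MLSVGD) for this setting. Their analysis has three distinctive features. Accuracy refers to the law of a particle, in the Hellinger distance. Costs are counted per particle. The model error is bounded only in $L^2$ of the prior. Under a convergence assumption on SVGD, they reduce the cost to that of a bounded number of evaluations on level $L$.

It is natural to ask whether one can go further: *can a sample of accuracy $\epsilon$ cost less, on average, than one model evaluation of accuracy $\epsilon$?* The answer depends on both the metric and the norm of the model error. The optimal costs per particle are as follows, apart from logarithmic factors at critical values of $\rho$, which we also determine.

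| model error in | Hellinger distance | total variation |
|---|---|---|
| $L^2$ | $\epsilon^{-\rho}$ | $\epsilon^{-\rho/2}+\epsilon^{1-\rho}$ |
| $L^p$ | $\epsilon^{-2\rho/p}+\epsilon^{1-\rho}$ | $\epsilon^{-\rho/p}+\epsilon^{1-\rho}$ |
| $L^\infty$ | $1+\epsilon^{1-\rho}$ | $1+\epsilon^{1-\rho}$ |

**Our contributions.** **(1)** We give a correction step that turns Hellinger accuracy of order $\sqrt\epsilon$ into total variation accuracy $\epsilon$ while rarely using the fine levels (Theorem 1). **(2)** We prove matching upper and lower bounds for the table above, and for the joint law of $N$ particles, where three regimes appear (Theorem 2). The lower bounds allow arbitrary interaction between particles. A version with logarithmic losses holds for strongly log-concave posteriors (Proposition 2). **(3)** We give an algorithm that needs no error bounds as input and is optimal up to a squared logarithm for all $p$ and $\alpha$ at once (Proposition 3).

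**Related work on multilevel methods.** The cost bounds for MLSVGD in [1], and their extension in [2], are at least the cost of level $L$. Delayed acceptance [6] likewise evaluates the finest model at every accepted point. Multilevel Monte Carlo [10], its versions for posteriors [8, 13], the telescoping SVGD estimator of [17], and the randomized-fidelity chains of [4] use fine levels sparingly. They estimate expectations through signed combinations, which is a different task from returning samples. To our knowledge, matching upper and lower bounds for sampling from such hierarchies have not been given.

**Related work on sampling with inexact evaluations.** Refining an approximation until its comparison with a random threshold is decided is the series method [7]; see also [14]. It needs sure error bounds and gives our upper bound for $p=\infty$. Selective refinement is used to estimate failure probabilities in [9], and under moment bounds in [11]. We take the form of our stopping rule from these works. The selection rule in Section 3 is the two-particle case of the improved importance resampling of [15]. The closest lower bound that we know is in [5], where rare large errors of an unbiased stochastic gradient make a single accurate sample expensive. Our models are deterministic and have different costs, and the particles may share information. Our construction uses bumps with random signs, in the tradition of [3].

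## 2 Preliminaries: Samplers and their costs

### 2.1 Levels, queries, and accuracy

Fix $c_0,b_0,\alpha,\gamma>0$ and $s>1$, and set
$$c_\ell=c_0s^{\gamma\ell},\qquad \delta_\ell=b_0s^{-\alpha\ell},\qquad \rho=\gamma/\alpha .$$
Thus $c_\ell$ is a constant multiple of $\delta_\ell^{-\rho}$.

A *sampler* is a randomized algorithm that adaptively makes queries $(\ell,\theta)\in\mathbb N\times\mathbb R^d$, pays $c_\ell$ for each, and returns particles $\theta^{[1]},\dots,\theta^{[N]}$. A query evaluates the level-$\ell$ model at $\theta$. All other computation is free. The *cost per particle* on a class of hierarchies is the supremum over the class of the expected total cost, divided by $N$.

Let $\bar\mu$ be the law of a uniformly chosen particle. We consider three requirements, each imposed on every hierarchy in the class:

- **(J)** The joint law of the particles is within total variation distance $\epsilon$ of $\pi^{\otimes N}$.
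- **(H)** $d_{\rm Hell}(\bar\mu,\pi)\le\epsilon$.
- **(V)** $d_{\rm TV}(\bar\mu,\pi)\le\epsilon$.

Under (H) and (V) the particles may be dependent, as they are in SVGD. To exclude returning $N$ copies of one point, we require in these two cases that, for fixed $N$ and $\epsilon$,
$$\lim_{\omega\to0}\ \sup_{\text{hierarchies}}\ \mathbb P\Big(\min_{i\ne j}|\theta^{[i]}-\theta^{[j]}|\le\omega\Big)=0. \tag{1}$$
This condition is void for $N=1$. Appendix A collects the properties of the metrics that we use.

### 2.2 The rate function

For $2\le p\le\infty$, set
$$\rho_1=\frac p{p-1},\qquad \rho_2=\frac p{p-2},$$
with $\rho_2=\infty$ for $p=2$, and $\rho_1=\rho_2=1$ for $p=\infty$. For real $n\ge1$ and $0<\epsilon\le1$, define
$$E_p(n,\epsilon)=\Big(\frac n\epsilon\Big)^{\rho/p}+n^{\rho/p}\epsilon^{1-\rho}\Lambda_1+\Big(\frac{\sqrt n}\epsilon\Big)^{\rho-1}\Lambda_2. \tag{2}$$
Here $\Lambda_1=\log^\rho(e/\epsilon)$ if $\rho=\rho_1$, and $\Lambda_2=\log^{(\rho+1)/2}(en)$ if $\rho=\rho_2$. Otherwise these factors equal one.

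The three terms dominate for $\rho<\rho_1$, $\rho_1<\rho<\rho_2$, and $\rho>\rho_2$, respectively. Multiplying $n$ or $\epsilon$ by $t$ changes $E_p$ by a factor of at most $\max(t,1/t)^C$.

Throughout, the constants $C,\kappa>0$ and those in $\lesssim$ and $\asymp$ depend only on $c_0,b_0,s,\alpha,\gamma,p$ and, from Section 4 on, on the quantities $\Gamma,z$ introduced there. They do not depend on $N$, $\epsilon$, or $d$.

## 3 A multilevel comparison of two particles and its cost complexity

### 3.1 The comparison

Let $\mu$ be a density that approximates $\pi$. On $\{\mu>0\}$ put $r_\ell=(\pi^{(\ell)}/\mu)^{1/2}$, and let
$$F(x,x')=\frac{x^4-x'^4}{x^4+x'^4},\qquad F(0,0)=0 .$$
Given a level $L$ and thresholds $q_1,\dots,q_{L-1}\in(0,1]$, proceed as follows.

1. Draw $\theta,\theta'\sim\mu$ and $U$ uniform on $[-1,1]$, independently.
2. For $\ell=1,2,\dots$, compute $D_\ell=F(r_\ell(\theta),r_\ell(\theta'))$. Stop when $|U-D_\ell|>2q_\ell$ or $\ell=L$.
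3. Return $\theta$ if $U<D_\ell$, and $\theta'$ otherwise.

Normalizing constants cancel in $D_\ell$.

### 3.2 Assumptions for the cost complexity analysis

**Assumption 1.** An unnormalized density of $\pi^{(\ell)}$ can be evaluated at cost $c_\ell$, and $d_{\rm Hell}(\pi^{(\ell)},\pi)\le\delta_\ell$.

**Assumption 2.** For each $\eta\in(0,1]$ there is a density $\mu$ with $d_{\rm Hell}(\mu,\pi)\le\eta$ from which independent draws can be made. A draw, together with the value of an unnormalized density of $\mu$ at that draw, has expected cost at most $c_{\rm base}(\eta)$.

Mean-field MLSVGD is an example. Suppose that SVGD contracts the Kullback–Leibler (KL) divergence at an exponential rate uniform in $\ell$, and that the initial divergences are bounded. Suppose also that $\mathrm{KL}(\pi^{(\ell)}\|\pi)$, $\mathrm{KL}(\pi^{(\ell-1)}\|\pi^{(\ell)})$, and the remainders in the KL decomposition of [1] are $O(s^{-2\alpha\ell})$. Then [1, Proposition 3] gives $c_{\rm base}(\eta)=O(\eta^{-\rho})$. Note that the KL rate called $\alpha$ there is our $2\alpha$.

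The density is obtained by integrating $\frac{d}{dt}\log\mu_t(\theta_t)=-\nabla\cdot v_t(\theta_t)$ along a trajectory with velocity $v_t$, as in [12]. The divergence acts on the kernel and needs no further model evaluations.

### 3.3 Error of a single-level comparison

**Proposition 1.** Let $\nu_L$ be the law of the output when the decision is always made with $D_L$. Then, with an absolute constant $C$,
$$d_{\rm TV}(\nu_L,\pi^{(L)})\le C\,d_{\rm Hell}(\mu,\pi^{(L)})^2 .$$

*Proof.* Write $H=d_{\rm Hell}(\mu,\pi^{(L)})$ and $u=r_L-1$. By the definition of $H$,
$$\mathbb E_\mu u=-H^2,\qquad \mathbb E_\mu u^2+\pi^{(L)}(\{\mu=0\})=2H^2. \tag{3}$$
For all $x,x'\ge-1$,
$$|F(1+x,1+x')-2(x-x')|\le C(x^2+x'^2).$$
This follows from Taylor's theorem if $|x|,|x'|\le1/2$, and from $|F|\le1$ otherwise. Since $F$ is antisymmetric, the output has density
$$\nu_L(\theta)=\mu(\theta)\big(1+\mathbb E_{\theta'}F(r_L(\theta),r_L(\theta'))\big)=\mu(\theta)\big(1+2u(\theta)+O(u(\theta)^2+H^2)\big).$$
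On $\{\mu>0\}$ we have $\pi^{(L)}=\mu(1+2u+u^2)$. Subtract, integrate the absolute value, and use (3). ∎

### 3.4 Cost complexity of the multilevel comparison

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $N\ge1$ and $0<\epsilon\le1$. For suitable $\mu$, $L$, and thresholds, $N$ independent comparisons satisfy (J) at a cost per particle of at most
$$2c_{\rm base}\big(\kappa\sqrt{\epsilon/N}\big)+CE_2(N,\epsilon).$$

*Proof.* It suffices to obtain error $C\epsilon$ from $\eta=\sqrt{\epsilon/N}$ and then rescale $\epsilon$. Take $L$ and $q_\ell$ from Lemma 1 in Appendix B, with $p=2$ and $n=N$. Then
$$\delta_L\le\frac\epsilon{\sqrt N},\qquad \sum_{\ell<L:\,q_\ell<1}\frac{\delta_\ell^2}{q_\ell}\lesssim\frac\epsilon N,\qquad c_1+\sum_{\ell<L}c_{\ell+1}q_\ell\lesssim E_2(N,\epsilon). \tag{4}$$
Level $\ell+1$ is used only if $|U-D_\ell|\le2q_\ell$, which has probability at most $2q_\ell$. This proves the cost bound.

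For the error, note that $H=d_{\rm Hell}(\mu,\pi^{(L)})\le2\eta$. Given $\theta,\theta'$, the probability of stopping at $\ell<L$ with a decision different from that of level $L$ is at most
$$\tfrac12\big(|D_\ell-D_L|-2q_\ell\big)_+\le\frac{|D_\ell-D_L|^2}{16q_\ell}. \tag{5}$$
This probability is zero if $q_\ell=1$.

By (3) and Markov's inequality, both $r_L(\theta)$ and $r_L(\theta')$ lie in $[1/2,3/2]$, except on an event of probability at most $16H^2$. The function $F$ is bounded, and it is Lipschitz on $[1/4,2]^2$. Outside the exceptional event, therefore,
$$|D_\ell-D_L|\lesssim|r_\ell(\theta)-r_L(\theta)|+|r_\ell(\theta')-r_L(\theta')| .$$
Moreover, $\mathbb E_\mu(r_\ell-r_L)^2\le2d_{\rm Hell}(\pi^{(\ell)},\pi^{(L)})^2\le8\delta_\ell^2$.

Summing (5) and applying Proposition 1 shows that the output law $\nu$ satisfies
$$d_{\rm TV}(\nu,\pi^{(L)})\lesssim H^2+\sum_{\ell<L:\,q_\ell<1}\frac{\delta_\ell^2}{q_\ell}\lesssim\frac\epsilon N .$$
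By (A1), $d_{\rm TV}(\nu^{\otimes N},\pi^{\otimes N})\le Nd_{\rm TV}(\nu,\pi^{(L)})+\sqrt{2N}\delta_L\lesssim\epsilon$. ∎

**Discussion of the cost complexity of the comparison.** With mean-field MLSVGD as the base sampler, under the hypotheses above, one sample of total variation accuracy $\epsilon$ has cost of order
$$\epsilon^{-\rho/2}\quad(\rho<2),\qquad \epsilon^{-1}\log^2(e/\epsilon)\quad(\rho=2),\qquad \epsilon^{1-\rho}\quad(\rho>2).$$
The bound for MLSVGD alone is $\epsilon^{-\rho}$. The flow now runs only to the level with $\delta_\ell\asymp\sqrt\epsilon$, which is $L/2+O(1)$. The work on the higher levels does not depend on the convergence rate of SVGD. The next section shows that no such gain is possible in the Hellinger distance.

## 4 Optimal costs for Bayesian inverse problems

Fix a prior density $\pi_0$ on $\mathbb R^d$, data $\mathbf y$, a positive definite noise covariance $\Gamma$, and $z\in(0,1/2]$. A forward model $G$ defines the posterior
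$$\pi=\frac{R^2\pi_0}Z,\qquad R=\exp\Big(-\frac14\|\mathbf y-G\|_{\Gamma^{-1}}^2\Big),\qquad Z=\int R^2\,d\pi_0 .$$
Approximations $G_\ell$ define $R_\ell$ and $\pi^{(\ell)}$ in the same way. A query $(\ell,\theta)$ returns $G_\ell(\theta)$ and all derivatives of $G_\ell$ that exist at $\theta$. We write $\|\cdot\|_p$ for the norm of $L^p(\pi_0)$.

**Assumption 3.** $Z\ge z$, and $\|G-G_\ell\|_p\le\delta_\ell$ for all $\ell\ge1$.

Let $\mathcal F_p$ be the class of hierarchies that satisfy Assumption 3. For $p=2$, the error bound is the one used in [1, Theorem 1].

**Theorem 2.** Let $2\le p\le\infty$, $N\ge1$, and $0<\epsilon\le\kappa$. The infimum of the cost per particle on $\mathcal F_p$ is, up to constant factors,
$$E_p(N,\epsilon)\ \text{ under (J)},\qquad E_p(\epsilon^{-2},1)\ \text{ under (H)},\qquad E_p(1,\epsilon)\ \text{ under (V)}.$$
These orders are attained by independent particles without using derivatives.

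### 4.1 Proof of the upper bounds

Fix $n\ge1$ and $\epsilon\in(0,1]$, and let $L$ be the first level with $\delta_L\le\epsilon/\sqrt n$. The errors $X_\ell=|R-R_\ell|$ satisfy $X_\ell\le1$ and $\|X_\ell\|_p\le C_\Gamma\delta_\ell$, because $R$ is a Lipschitz function of $G$.

For $p<\infty$, take thresholds $q_\ell$ and sets $I_1,I_2$ from Lemma 1. For $p=\infty$, take $q_\ell=\min(1,C_\Gamma\delta_\ell)$ and $I_1=I_2=\emptyset$. In both cases, $X_\ell\le q_\ell$ almost everywhere for every $\ell<L$ outside $I_1\cup I_2$, and
$$c_1+\sum_{\ell<L}c_{\ell+1}q_\ell\lesssim E_p(n,\epsilon). \tag{6}$$
For $p=\infty$, (6) follows by summing $\delta_\ell^{1-\rho}$.

Draw $\theta\sim\pi_0$ and an independent $U$ with density $2u$ on $[0,1]$. Evaluate $R_1(\theta),R_2(\theta),\dots$ until $|U-R_\ell(\theta)|>q_\ell$ or $\ell=L$. Accept $\theta$ if $U<R_\ell(\theta)$, and start afresh otherwise. Level $\ell+1$ is reached with probability at most $4q_\ell$. By (6), a proposal has expected cost $\lesssim E_p(n,\epsilon)$.

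With empty maxima equal to zero, define
$$\Delta_1=\max_{\ell\in I_1}(X_\ell-q_\ell)_+,\qquad \Delta_2=\max\Big\{X_L,\ \max_{\ell\in I_2}(X_\ell-q_\ell)_+\Big\},\qquad \Delta=\max(\Delta_1,\Delta_2).$$
For finite $p$ and $j=1,2$ we have $(x-q)_+^j\le x^pq^{j-p}$. Lemma 1 and the choice of $L$ thus give
$$\|\Delta_1\|_1\lesssim\epsilon/n,\qquad \|\Delta_2\|_2^2\lesssim\epsilon^2/n. \tag{7}$$

Acceptance implies $U\le R+\Delta$, and rejection implies $U\ge R-\Delta$. Hence the acceptance probability $A(\theta)$ satisfies $|\sqrt A-R|\le\Delta$. Since $\Delta_1\le1$,
$$\|\sqrt A-R\|_2^2\lesssim\epsilon/n. \tag{8}$$
If $\epsilon/n$ is small enough, then $\int A\,d\pi_0\ge z/2$. By Wald's identity, an accepted particle has expected cost $\lesssim E_p(n,\epsilon)$. Its law $\nu\propto A\pi_0$ is at most $(2/z)\pi_0$, so independent particles satisfy (1).

By (8) and (A2), $d_{\rm Hell}(\nu,\pi)\lesssim\sqrt{\epsilon/n}$. Using the parameters $(C\epsilon^{-2},1)$ in place of $(n,\epsilon)$ proves the bound for (H).

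For (J), let $\tilde R$ be the point of $[R-\Delta_2,R+\Delta_2]$ nearest to $\sqrt A$, and let $\tilde\pi\propto\tilde R^2\pi_0$. Then $\tilde R$ lies between $R$ and $\sqrt A$, with $|\tilde R-R|\le\Delta_2$ and $|\tilde R-\sqrt A|\le\Delta_1$. For $n=N$, the bounds (A1), (A2), and (7) give
$$d_{\rm TV}(\nu^{\otimes N},\pi^{\otimes N})\le Nd_{\rm TV}(\nu,\tilde\pi)+\sqrt{2N}\,d_{\rm Hell}(\tilde\pi,\pi)\lesssim N\|\Delta_1\|_1+\sqrt N\|\Delta_2\|_2\lesssim\epsilon .$$
Rescaling $\epsilon$ proves the bound for (J). Independent copies of the sampler with $n=1$ give (V). ∎

### 4.2 Proof of the lower bounds

We hide bumps of several heights in the forward model. The correct distribution is correlated with the signs of the bumps, and a sampler can produce this correlation only for bumps that it has paid to see.

**Step 1: A random hierarchy.** Let $n\ge1$ and $\eta\in(0,1]$, to be chosen later. Lemma 2 in Appendix C provides $K$ triples $(m_k,h_k,w_k)\in(0,1]^3$ such that
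$$\sum_km_k\le1,\qquad n\sum_km_kw_k^2\le1,\qquad nm_kh_kw_k=\frac\eta K. \tag{9}$$
The numbers $\tau_k=m_k^{1/p}h_k$ differ pairwise by a factor of at least two, and
$$W:=K\min_kh_k\tau_k^{-\rho}\asymp E_p(n,\eta). \tag{10}$$
Set $h_0=w_0=\tau_0=0$.

For $\omega>0$, choose finitely many disjoint open cubes $Q_j$, called cells, each with diameter and prior mass at most $\omega$, and with total prior mass at least $3/4$. Choose smooth functions $\varphi_j$ with support in $Q_j$ such that
$$|\varphi_j|\le1,\qquad \int\varphi_j\,d\pi_0=0,\qquad \sum_j\|\varphi_j\|_2^2\ge\tfrac12. \tag{11}$$
To construct them, split each cell into two boxes of equal prior mass and approximate the two indicators from below by smooth nonnegative functions. Scale down the one with the larger integral, and subtract.

Give each cell a uniform sign $\sigma_j$ and a type $t_j\in\{0,\dots,K\}$, all independent, with $\mathbb P(t_j=k)=m_k/2$ for $k\ge1$. For an amplitude $a\in(0,1/2]$, set
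$$f=a\sum_j\sigma_jh_{t_j}\varphi_j,\qquad f_\ell=a\sum_{j:\,\tau_{t_j}>\delta_\ell}\sigma_jh_{t_j}\varphi_j,\qquad g=\sum_j\sigma_jw_{t_j}\varphi_j .$$
Fix $\mathbf v$ with $\|\mathbf v\|_{\Gamma^{-1}}=1$, and define
$$G=\Psi(f),\qquad G_\ell=\Psi(f_\ell),\qquad \Psi(x)=\mathbf y+\mathbf v\sqrt{2\log\frac2{1+x}} .$$
Then $Z=1/2$, $\pi=(1+f)\pi_0$, and $\pi^{(\ell)}=(1+f_\ell)\pi_0$.

Let $\mathcal G$ be the event that, for every $k\ge1$, the cells of type $k$ have total prior mass at most $m_k$. This mass has mean at most $m_k/2$ and variance at most $\omega m_k/2$. Chebyshev's inequality gives
$$\mathbb P(\mathcal G^c)\le\zeta:=2\omega\sum_km_k^{-1}.$$
On $\mathcal G$ we have $\|f-f_\ell\|_p\le a\sum_{\tau_k\le\delta_\ell}\tau_k\le2a\delta_\ell$. Since $\Psi$ is Lipschitz on $[-1/2,1/2]$, the hierarchy then belongs to $\mathcal F_p$, provided $a$ is at most a constant depending on $\Gamma$. Fix such an $a$.

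**Step 2: The correlation that a sampler can produce.** Consider a sampler with cost per particle $\bar c$. We will show $\bar c\gtrsim aW$, so we may assume $\bar c\le W$. Put $S=\sum_ig(\theta^{[i]})$, and let $\mathcal D$ be the event that no cell contains two particles. We claim that, for every odd 1-Lipschitz function $\psi$,
$$\mathbb E[\psi(S)\mathbf 1_{\mathcal D}\mathbf 1_{\mathcal G}]\le C\frac{N\eta}{n}\frac{\bar c}W+o(1). \tag{12}$$
Here and below, $o(1)$ refers to $\omega\to0$ with everything else fixed.

First modify the sampler so that it halts, with a fixed output, if its cost is about to exceed $T=\omega^{-1/2}$ or its next action is undefined. Its expected cost on the random hierarchy is at most $N\bar c+T\zeta$. The probability that $\mathcal G$ holds and the modification intervenes is at most $N\bar c/T$.

Say that a query $(\ell,\theta)$ *exposes* cell $j$ if $\theta\in Q_j$ and $\tau_{t_j}>\delta_\ell$. In that case we reveal $(t_j,\sigma_j)$, which determines the answer. In every other case, $G_\ell=\Psi(0)$ near $\theta$.

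Given the internal randomness of the sampler, the past queries impose separate constraints on the individual cells. For an unexposed cell, the constraint only restricts $t_j$ to a set containing $0$. As $\mathbb P(t_j=0)\ge1/2$, such a cell has type $k\ge1$ with conditional probability at most $m_k$.

Let $Y$ be the sum of $w_{t_j}$ over the exposed cells. By (9) and (10), a query on level $\ell$ increases $Y$ in conditional expectation by at most
$$\sum_{\tau_k>\delta_\ell}m_kw_k=\frac\eta n\sum_{\tau_k>\delta_\ell}\frac1{Kh_k}\le\frac\eta{nW}\sum_{\tau_k>\delta_\ell}\tau_k^{-\rho}\lesssim\frac{\eta\,c_\ell}{nW}.$$
There are at most $T/c_1$ queries. Summing over them shows that, at termination,
$$\mathbb EY\lesssim\frac\eta{nW}(N\bar c+T\zeta).$$

Let $S_0$ be the contribution to $S$ from particles in unexposed cells. Reversing the signs of all unexposed cells is a measure-preserving involution. It leaves the run unchanged and maps $S_0$ to $-S_0$. Hence $\mathbb E[\psi(S_0)\mathbf 1_{\mathcal D}]=0$. On $\mathcal D$ we have $|S-S_0|\le Y$, so the modified sampler satisfies $\mathbb E[\psi(S)\mathbf 1_{\mathcal D}]\le\mathbb EY$.

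Since $|\psi(S)|\le N$, inserting $\mathbf 1_{\mathcal G}$ and returning to the original sampler adds at most $N\zeta+2N^2\bar c/T$. Both this term and $T\zeta$ are $O(\sqrt\omega)$, which proves (12).

**Step 3: Requirement (J).** Take $n=N$ and $\psi=\sin$. Let $\mathbb E^*$ denote expectation when, given the hierarchy, the particles are independent draws from $\pi$. For a random type $t$ and sign $\sigma$ as above, and $|x|\le1$, put
$$\chi(x)=\mathbb E\big[(1+a\sigma h_tx)e^{\mathrm i\sigma w_tx}\big]=\mathbb E\cos(w_tx)+\mathrm i\,a\,\mathbb E[h_tx\sin(w_tx)].$$
Then $|\chi|\le1$. Let $\varphi=\sum_j\varphi_j$ and $\bar\chi=\int\chi(\varphi)\,d\pi_0$. Different cells are independent, so
$$\mathbb E^*[\sin(S)\mathbf 1_{\mathcal D}]=\operatorname{Im}\int_{\mathcal D}\prod_i\chi(\varphi(\theta^{[i]}))\,d\pi_0^{\otimes N}\ge\operatorname{Im}(\bar\chi^N)-N^2\omega .$$
From (9), (11), and $\frac56x^2\le x\sin x\le x^2$ on $[-1,1]$, we obtain
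$$\operatorname{Re}\bar\chi\ge1-\frac1{4N},\qquad \frac{5a\eta}{24N}\le\operatorname{Im}\bar\chi\le\frac{a\eta}{2N}.$$
Consequently $|\bar\chi|^N\ge3/4$ and $a\eta/5\le N\arg\bar\chi\le1/3$. This gives $\operatorname{Im}(\bar\chi^N)\ge a\eta/8$.

On $\mathcal G$, requirement (J) implies that the conditional expectations of $\sin(S)\mathbf 1_{\mathcal D}$ under the sampler and under $\pi^{\otimes N}$ differ by at most $2\epsilon$. By (12),
$$\frac{a\eta}8\le2\epsilon+C\eta\frac{\bar c}W+o(1).$$
Choose $\eta=32\epsilon/a$ and let $\omega\to0$. Then $\bar c\gtrsim aW\asymp E_p(N,\epsilon)$.

**Step 4: Requirements (V) and (H).** Take $\psi(x)=x$. By (1), $\mathbb P(\mathcal D^c\cap\mathcal G)=o(1)$. Also $\int g\,d\pi=\int fg\,d\pi_0$, which has expectation at least $a\eta/(4n)$ by (9) and (11). Dividing (12) by $N$ gives
$$\frac{a\eta}{4n}\le\mathbb E\Big[\mathbf 1_{\mathcal G}\int g\,d(\pi-\bar\mu)\Big]+C\frac\eta n\frac{\bar c}W+o(1). \tag{13}$$

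Under (V), the integral is at most $2\epsilon$. The choice $n=1$, $\eta=16\epsilon/a$ gives $\bar c\gtrsim aW\asymp E_p(1,\epsilon)$.

Under (H), take densities with respect to a common dominating measure and write
$$\pi-\bar\mu=2\sqrt\pi(\sqrt\pi-\sqrt{\bar\mu})-(\sqrt\pi-\sqrt{\bar\mu})^2 .$$
On $\mathcal G$ we have $\int g^2\,d\pi\le2/n$ and $|g|\le1$. By the Cauchy–Schwarz inequality, the integral in (13) is at most $4\epsilon/\sqrt n+2\epsilon^2$. For $n=(a/(48\epsilon))^2$, this is at most $a/(8n)$. Taking $\eta=1$ gives $\bar c\gtrsim aW\asymp E_p(\epsilon^{-2},1)$. ∎

### 4.3 Log-concave posteriors

The models above are smooth, but their derivatives grow as $\omega\to0$. In logarithmic dimension, this is not needed.

**Proposition 2.** Let $\pi_0$ be the standard Gaussian in dimension $d=\lceil C_1\log(N/\epsilon)\rceil$, where $C_1$ is a sufficiently large constant, and suppose $\epsilon\le\kappa d^{-3}$. Restrict $\mathcal F_p$ to hierarchies for which the Hessians of $-\log\pi$ and of all $-\log\pi^{(\ell)}$ lie between $\frac12I$ and $\frac32I$. Then the lower bound for (J), and those for (H) and (V) with $N=1$, hold after division by $\log^C(N/\epsilon)$.

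*Proof.* In these cases, the diameters of the cells were not used. Take as cells the $2^{d-1}$ open sets determined by the signs of $\theta_1,\dots,\theta_{d-1}$, and let $\omega=2^{1-d}$. Let $u:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$, and one outside $[-2,2]$. Set
$$\varphi_j(\theta)=\mathbf 1_{Q_j}(\theta)\tanh(M\theta_d)\prod_{i<d}u(Md\,\theta_i).$$
The product over $i<d$ equals one outside a set of prior mass $O(1/M)$. Hence (11) holds for a large absolute constant $M$.

We have $|\nabla\varphi_j|^2+\|\nabla^2\varphi_j\|\lesssim d^3$. Choose $a$ to be a sufficiently small constant multiple of $d^{-3}$. Then the Hessians of $\log(1+f)$ and $\log(1+f_\ell)$ have norm at most $1/2$, so the hierarchy lies in the restricted class on $\mathcal G$.

By (9), $m_k\ge\eta/(Kn)$, and $K\lesssim\log(en/\eta)$ by Lemma 2. Every $o(1)$ term in Steps 2–4 is therefore at most $\sqrt\omega\,(N/\epsilon)^C$, with $C$ independent of $C_1$. For large $C_1$, their sum is below $\epsilon^2$ and can be absorbed. The hypothesis on $\epsilon$ ensures $\eta\le1$ and $n\ge1$. We obtain $\bar c\gtrsim aE_p(n,\eta)$ as before, and the dependence on $a$ loses only a power of $d$. ∎

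**Discussion of the optimal costs.** For $p=2$, the optimal cost under (H) is $\epsilon^{-\rho}$, the cost of one evaluation on level $L$. The hierarchies in the proof have densities between $\frac12\pi_0$ and $\frac32\pi_0$. Bounding KL by the $\chi^2$ divergence shows that they satisfy the assumptions of [1] on the divergences between levels, with rate $2\alpha$. Thus no finite ensemble satisfying (1) can improve on the order that [1] obtains, conditionally, in the mean-field limit.

Stronger integrability changes the picture. For every $p>2$, the optimal Hellinger cost is polynomially smaller than $\epsilon^{-\rho}$. Letting $\epsilon\to0$ in Theorem 2 shows that exact sampling at bounded expected cost on $\mathcal F_p$ requires $p=\infty$ and $\rho<1$. In that case the series method, which is Section 4.1 with $L=\infty$, achieves it.

Sampling is also harder than integration. For $p=2$ and $\rho<2$, multilevel Monte Carlo estimates a bounded posterior expectation to accuracy $N^{-1/2}$ at total cost $O(N)$, by applying [10] to the numerator and denominator. Producing $N$ samples with a small fixed joint error has total cost of order $N^{1+\rho/2}$.

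## 5 An algorithm with an adaptive stopping criterion that needs no error bounds

The thresholds in Section 4.1 depend on $p$, $\alpha$, and $b_0$, which are rarely known. The following rule uses only the costs and a budget.

> **Algorithm 1.** Input: a budget $B>0$.
>
> 1. Draw $\theta\sim\pi_0$ and, independently, $U$ with density $2u$ on $[0,1]$. Set $\ell=1$.
> 2. While $\ell^2c_{\ell+1}|U-R_\ell(\theta)|\le B$, increase $\ell$ by one.
> 3. Return $\theta$ if $U<R_\ell(\theta)$. Otherwise go to step 1.

**Proposition 3.** Let $E$ be the order in Theorem 2 for one of the three requirements. If $B\ge CE\log^2(eN/\epsilon)$, then $N$ independent runs of Algorithm 1 meet that requirement on $\mathcal F_p$, at a cost per particle $\lesssim B$.

*Proof.* The thresholds are $q_\ell'=B/(\ell^2c_{\ell+1})$. A proposal has expected cost at most $c_1+4B\sum_\ell\ell^{-2}\le c_1+7B$. In particular, step 2 ends almost surely.

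Let $L$ and $q_\ell$ be the parameters of Section 4.1 for the given requirement. Since $L\lesssim\log(eN/\epsilon)$, (6) implies $q_\ell'\ge q_\ell$ for $\ell<L$. The error analysis of Section 4.1 therefore applies once $X_L$ is replaced by $\sup_{\ell\ge L}X_\ell$ in $\Delta_2$. The squared $L^2$ norm of this supremum is at most $\sum_{\ell\ge L}\|X_\ell\|_2^2\lesssim\delta_L^2$, so (7) is unchanged. ∎

## 6 Conclusions

With model errors in $L^2$, Hellinger accuracy requires the cost of a finest-level evaluation per particle, and interaction does not change this order. With accuracy in total variation, or with a higher moment of the model error, most particles never need the finest level. Theorem 2 gives the exact order of the saving.

These are worst-case results for black-box models. They do not exclude further gains when a uniformly smooth model in a fixed dimension can be learned from the queries. The upper bounds in Theorem 2 use proposals from the prior, so their constants grow as the evidence bound $z$ decreases. Theorem 1 avoids this dependence but needs a base sampler, and for MLSVGD it inherits the mean-field assumptions of [1].

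## A Metrics and elementary inequalities

We use $d_{\rm TV}(\mu,\nu)=\frac12\int|\mu-\nu|$ and $d_{\rm Hell}(\mu,\nu)^2=\frac12\int(\sqrt\mu-\sqrt\nu)^2$. Both quantities are subadditive over products, and $d_{\rm TV}\le\sqrt2\,d_{\rm Hell}$. Hence
$$d_{\rm TV}(\mu^{\otimes N},\nu^{\otimes N})\le\min\big\{Nd_{\rm TV}(\mu,\nu),\ \sqrt{2N}\,d_{\rm Hell}(\mu,\nu)\big\}. \tag{A1}$$
Nonzero vectors in a normed space satisfy $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$. For $\mu\propto u^2\pi_0$ and $\nu\propto v^2\pi_0$ with $0\le u,v\le1$, this gives
$$d_{\rm Hell}(\mu,\nu)\le\frac{\sqrt2\,\|u-v\|_2}{\|u\|_2},\qquad d_{\rm TV}(\mu,\nu)\le\frac{2\|u-v\|_1}{\|u\|_2^2}. \tag{A2}$$

## B Lemma 1 and proof

**Lemma 1.** Let $2\le p<\infty$, $n\ge1$, and $0<\epsilon\le1$. Let $L$ be the first level with $\delta_L\le\epsilon/\sqrt n$. There are $q_1,\dots,q_{L-1}\in(0,1]$ and a partition of $\{\ell<L:q_\ell<1\}$ into $I_1$ and $I_2$, with $I_2=\emptyset$ if $p=2$, such that
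$$\sum_{\ell\in I_1}\delta_\ell^pq_\ell^{1-p}\lesssim\frac\epsilon n,\qquad \sum_{\ell\in I_2}\delta_\ell^pq_\ell^{2-p}\lesssim\frac{\epsilon^2}n,\qquad c_1+\sum_{\ell<L}c_{\ell+1}q_\ell\lesssim E_p(n,\epsilon).$$

*Proof.* In each case we choose a scale $\tau$ and numbers $\bar q_\ell$, and set $x_\ell=\delta_\ell/\tau$ and $q_\ell=\min(1,\bar q_\ell)$. The sequence $x_\ell$ is geometric, and $c_{\ell+1}\asymp\tau^{-\rho}x_\ell^{-\rho}$. The term $c_1$ is harmless because $E_p\ge1$.

*Case $\rho<\rho_1$.* Take $\tau=(\epsilon/n)^{1/p}$, $\bar q_\ell=x_\ell^\beta$ with $\rho<\beta<\rho_1$, and $I_2=\emptyset$. The first sum is at most $\tau^p\sum_{x_\ell<1}x_\ell^{p-\beta(p-1)}\lesssim\epsilon/n$. The cost sum is $\lesssim\tau^{-\rho}\sum_\ell\min(x_\ell^{-\rho},x_\ell^{\beta-\rho})\lesssim\tau^{-\rho}$, which is the first term of (2).

*Case $\rho>\rho_2$.* Take $\tau=\epsilon/\sqrt n$, $\bar q_\ell=\tau x_\ell^\beta$ with $\rho_2<\beta<\rho$, and $I_1=\emptyset$. Here $x_\ell>1$ for $\ell<L$. The second sum is at most $\tau^2\sum_{\ell<L}x_\ell^{p-\beta(p-2)}\lesssim\epsilon^2/n$. The cost sum is $\lesssim\tau^{1-\rho}\sum_{\ell<L}x_\ell^{\beta-\rho}\lesssim\tau^{1-\rho}$, which is the third term of (2).

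*Case $\rho_1\le\rho\le\rho_2$.* Take $\tau=\epsilon n^{-1/p}$ and write $\bar q_\ell=\epsilon y_\ell$. A level $\ell<L$ with $q_\ell<1$ belongs to $I_1$ if $x_\ell\ge1$, and to $I_2$ otherwise. For $p=2$, every $\ell<L$ has $x_\ell>1$. The terms of the three sums are bounded by constant multiples of
$$\frac\epsilon n\,x_\ell^py_\ell^{1-p},\qquad \frac{\epsilon^2}n\,x_\ell^py_\ell^{2-p},\qquad \epsilon\tau^{-\rho}x_\ell^{-\rho}y_\ell ,$$
where $\epsilon\tau^{-\rho}=n^{\rho/p}\epsilon^{1-\rho}$.

Consider first the levels with $x_\ell\ge1$.

- If $\rho>\rho_1$, take $y_\ell=x_\ell^\beta$ with $\rho_1<\beta<\rho$. The first and third sums are convergent geometric series of the required orders.
- If $\rho=\rho_1$, put $\Lambda=\log(e/\epsilon)$ and $y_\ell=\Lambda^{\rho-1}x_\ell^\rho$. There are $O(\Lambda)$ such levels with $\bar q_\ell<1$. Each contributes $\epsilon/(n\Lambda)$ to the first sum and $O(\epsilon\tau^{-\rho}\Lambda^{\rho-1})$ to the cost. The costs of the levels with $\bar q_\ell\ge1$ form a geometric series whose largest term obeys the same bound. The total cost is $O(\epsilon\tau^{-\rho}\Lambda^\rho)$.

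Now consider the levels $\ell<L$ with $x_\ell<1$.

- If $\rho<\rho_2$, take $y_\ell=x_\ell^\beta$ with $\rho<\beta<\rho_2$. The second and third sums are again convergent geometric series of the required orders.
- If $\rho=\rho_2$, put $\Lambda=\log(en)$ and $y_\ell=\Lambda^{1/(p-2)}x_\ell^\rho$. There are $O(\Lambda)$ such levels, since $\epsilon n^{-1/2}<\delta_\ell<\epsilon n^{-1/p}$. Each contributes at most $\epsilon^2/(n\Lambda)$ to the second sum. Their total cost is $O(\epsilon\tau^{-\rho}\Lambda^{1+1/(p-2)})$. This is the third term of (2), because $\rho/p=1/(p-2)=(\rho-1)/2$. ∎

## C Lemma 2 and proof

**Lemma 2.** Let $2\le p\le\infty$, $n\ge1$, and $0<\eta\le1$. There are $K\lesssim\log(en/\eta)$ triples $(m_k,h_k,w_k)\in(0,1]^3$ that satisfy (9) and (10), and whose scales $\tau_k=m_k^{1/p}h_k$ differ pairwise by a factor of at least two.

*Proof.* We realize each term of $E_p(n,\eta)$ up to a constant factor and take the largest. The following choices with $K=1$ satisfy (9).

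| $m_1$ | $h_1$ | $w_1$ | $W$ |
|---|---|---|---|
| $\eta/n$ | $1$ | $1$ | $(n/\eta)^{\rho/p}$ |
| $1/n$ | $\eta$ | $1$ | $n^{\rho/p}\eta^{1-\rho}$ |
| $1$ | $\eta/\sqrt n$ | $1/\sqrt n$ | $(\sqrt n/\eta)^{\rho-1}$ |

It remains to obtain the logarithmic factors.

If $\rho=\rho_1$, take
$$K=1+\lfloor\log_4(1/\eta)\rfloor,\qquad h_k=4^{1-k},\qquad w_k=1,\qquad m_k=\frac\eta{Knh_k}.$$
Since $h_k\ge\eta$, (9) holds. Consecutive scales have ratio $4^{1-1/p}\ge2$, and $h_k\tau_k^{-\rho}=(Kn/\eta)^{\rho/p}$ for every $k$. As $\rho/p=\rho-1$, we obtain $W=K^\rho n^{\rho/p}\eta^{1-\rho}$.

If $\rho=\rho_2$, put $\lambda=4^\rho$. For $n<\lambda$, the third row of the table suffices. Otherwise take
$$K=\lfloor\log_\lambda n\rfloor,\qquad m_k=\lambda^{-k},\qquad w_k=(Knm_k)^{-1/2},\qquad h_k=\eta w_k .$$
Then $w_k\le1$ and (9) holds. Moreover, $\tau_k=2^k\eta/\sqrt{Kn}$ and $h_k=2^{\rho k}\eta/\sqrt{Kn}$. Hence $W=K^{(\rho+1)/2}(\sqrt n/\eta)^{\rho-1}$. ∎
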